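\documentclass{article}
\usepackage{microtype}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algcompatible}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Known result}
\newcommand{\tO}{\widetilde O}

\title{The All Pairs Squared Hinge Loss in Small Space:\\ A Sub-quadratic Exact Algorithm and a Tight Time--Space Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Area Under the ROC Curve (AUC) is commonly maximized through a surrogate loss with one term per positive--negative pair.
Rust and Hocking compute the all pairs squared hinge loss and its gradient in $O(n\log n)$ time by sorting, using linear memory.
We ask how far the memory can be reduced when predictions can be re-read or recomputed.
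With $S$ words of memory, methods based on sorting take about $n^2/S$ time.
We prove that this is optimal, up to logarithmic factors, for every algorithm that writes out the derivative with respect to each prediction, and we determine that tradeoff at every accuracy.
We then show that the loss, the AUC, and the gradient with respect to the model parameters escape this bound.
Unless the predictions are highly concentrated, a randomized algorithm computes all three exactly in $\tO(n^{9/5}/S^{4/5})$ time; a bounded density suffices.
In particular, sub-quadratic time is possible with polylogarithmic memory.
On such inputs the same speed is impossible for multi-pass algorithms and for deterministic comparison algorithms.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When one class is rare, a binary classifier is usually judged by how it ranks the examples.
The standard summary is the Area Under the Receiver Operating Characteristic Curve (AUC), which equals the fraction of positive--negative pairs that are ranked correctly \citep{bamber}.
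Gradient methods replace the indicator of a wrongly ranked pair by a surrogate, such as the square loss or the squared hinge loss.
A double loop over the pairs needs almost no memory, but takes quadratic time in the number of examples $n$.
\citet{rust} avoid the double loop by representing sums of losses through their polynomial coefficients.
For the square loss this takes $O(n)$ time and a constant number of registers.
For the squared hinge loss it takes $O(n\log n)$ time and $O(n)$ space, because the predictions are sorted first.

In time, then, the hinge costs only a logarithmic factor, but in space it costs a factor of $n$.
This paper studies whether that second cost is necessary.
Predictions can be recomputed from the data, so an algorithm is not obliged to store them.
A small-space sorting routine gives about $n^2/S$ time with $S$ words of memory, which is no better than the double loop when $S$ is small.
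We show that the possibility of doing better depends on the output that is requested.
The vector of derivatives with respect to the predictions requires this much time.
The loss and the parameter gradient, which are what gradient descent uses, can be computed polynomially faster on the same inputs.

\subsection{Contributions and organization}

Our main contribution is an exact algorithm for all pairs losses that is polynomially faster than sorting in small space, under a condition on the number of nearly equal predictions.
Section~\ref{sec:model} defines the model and this condition.
Section~\ref{sec:algorithms} gives the algorithm, with a time bound for every input (Theorem~\ref{thm:main}) that becomes $\tO(n^{9/5}/S^{4/5})$ under the condition (Corollary~\ref{cor:spread}).
Section~\ref{sec:lower} determines the time--space tradeoff for writing out the derivatives (Theorem~\ref{thm:gradient}), and shows that neither sequential passes nor comparisons can replace the tools that the algorithm uses (Theorem~\ref{thm:restricted}).
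Section~\ref{sec:discussion} discusses limitations and open problems.

\subsection{Related work}

\citet{yangying} survey AUC maximization. Here we review the work that concerns time and memory.

\paragraph{Algorithms for pairwise losses.}
Sorting and search trees give log-linear exact algorithms for the linear hinge loss \citep{joachims,airola} and the squared hinge loss \citep{rust}, all in linear space.
Methods that use less memory typically remove the hinge \citep{ying} or sample the pairs \citep{gultekin}.

\paragraph{Sorting in small space.}
A read-only array can be listed in sorted order in $\tO(n^2/S)$ time with $S$ words \citep{munro,pagter}.
Feeding that list to the scan of \citet{rust} gives the best previous tradeoff that we know for the exact loss or AUC, even for uniformly random predictions.
The tradeoff for sorting is essentially optimal for arbitrary algorithms \citep{borodin,beame}, and our lower bound for derivatives uses the method of \citet{borodin}.

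\paragraph{Collision search.}
\citet{yao} proved a nearly quadratic time--space bound for deciding by comparisons whether an array has a repeated entry.
\citet{bcm} beat this bound by iterating a random hash function, as in parallel collision search \citep{vow}.
\citet{cjww} and \citet{lyuzhu} removed the random oracle and treated set intersection, for which the tradeoff is optimal \citep{dinur}.
\citet{bgnv} treated lists with repetitions, at a cost that grows with the number of equal pairs.
These algorithms detect collisions, or print them an uncontrolled number of times, so they do not directly give a sum over pairs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Output & Space & Time\\ \hline
Double loop & Loss, all derivatives & $1$ & $n^2$\\ \hline
\citet{rust} & Loss, all derivatives & $n$ & $n$\\ \hline
Small-space sort, then scan & Loss, all derivatives & $S$ & $n^2/S$\\ \hline
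This work, lower bound & All derivatives & $S$ & at least $n^2/S$\\ \hline
This work, algorithm & Loss, AUC, parameter gradient & $S$ & $n^{9/5}/S^{4/5}$\\ \hline
\end{tabular}
\caption{Exact computation of the all pairs squared hinge loss, omitting logarithmic factors and the memory of the model. The last two rows hold on the same class of inputs, called $O(1)$-spread in Section~\ref{sec:model}.}
\label{tab:related}
\end{table}

\paragraph{Novelty with respect to previous work.}
Table~\ref{tab:related} compares the bounds.
We use the set intersection algorithm of \citet{lyuzhu} as a black box, and the coefficient representation of \citet{rust}.
Splitting an instance into small groups is also a familiar way to pass from detection to listing \citep{vww}; see \citet{yuzhan} for connections between multi-output and decision problems in small space.
What is new is the reduction of a statistic that depends on the \emph{order} of all pairs to a search for \emph{equal} keys, arranged so that each pair is counted exactly once.
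To our knowledge this gives the first exact algorithm for the AUC or an all pairs hinge loss that runs in $n^{2-\Omega(1)}$ time and polylogarithmic space on predictions of bounded density.

\section{Models and Definitions}
\label{sec:model}

We use $j$ for positive examples, $k$ for negative examples, and $i$ for either.
Logarithms are in base two, and $\tO$ hides factors polynomial in $\log n$.

\subsection{Binary classification with limited memory}

We are given labels $y_i\in\{-1,1\}$, predictions $\hat y_i$, and a margin $m\geq0$.
Let $\mathcal I^+$ and $\mathcal I^-$ index the two classes.
Following \citet{rust}, we use the augmented predictions $v_i=\hat y_i+mI[y_i=-1]$.
They are stored in fixed point, as integers in $[0,2^w)$, where $n\leq2^w\leq n^{O(1)}$.
For a fixed integer $d\geq0$, define
\begin{equation}
\label{eq:loss}
\mathcal L_d=\sum_{j\in\mathcal I^+}\sum_{k\in\mathcal I^-}(v_k-v_j)_+^d,
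\qquad\text{where }(z)_+^d=z^dI[z>0].
\end{equation}
Thus $\mathcal L_2$ is the squared hinge loss and $\mathcal L_1$ is the linear hinge loss.
The average of $\mathcal L_0$ over the integer margins $m=0$ and $m=1$ counts the wrongly ranked pairs, with weight one half for ties, and so determines the AUC.

\paragraph{Computational model.}
Algorithms run on a random access machine with words of $O(\log n)$ bits.
The input is read-only, and one \emph{read} returns $(y_i,v_i)$ for a chosen $i$.
For a learned model, a read is a forward pass on one example.
The output is write-only.
Random bits must be stored if they are to be reused.

\paragraph{Two ways to output a gradient.}
Let $g_i=\partial\mathcal L_2/\partial\hat y_i$.
An \emph{$\varepsilon$-gradient} is a list of records $(i,\tilde g_i)$, one for each example and in any order, with $|\tilde g_i-g_i|\leq\varepsilon n2^w$.
A \emph{stream of increments} is a list of records $(i,c)$ in which the values $c$ with index $i$ add up to $g_i$.
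Increments suffice for gradient descent.
Indeed, if $\hat y_i=f_\theta(\mathbf x_i)$, then adding $c\nabla_\theta f_\theta(\mathbf x_i)$ to an accumulator for each record yields the full batch parameter gradient $\sum_ig_i\nabla_\theta f_\theta(\mathbf x_i)$.
The extra memory is one parameter vector and the workspace of one backward pass.

\subsection{Functional loss and buckets}

For any set $J$ of examples, $\sum_{i\in J}(x-v_i)^d$ is a polynomial in $x$.
It is determined by the $d+1$ \emph{power sums} $\sum_{i\in J}v_i^e$, $0\leq e\leq d$, which occupy $O(1)$ words.
If $r$ examples are in memory, their loss and its derivatives can therefore be computed in $O(r\log r)$ time, by sorting and accumulating power sums.
We call this the \emph{sorted scan}; for $d=2$ it is the algorithm of \citet{rust}.

At \emph{resolution} $t\in\{0,\dots,w\}$, the \emph{key} of example $i$ is $\kappa_i=\lfloor v_i/2^t\rfloor$.
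Examples with the same key form a \emph{bucket}.
Let $R_t\leq2^{w-t}$ be the number of non-empty buckets, and let $C_t$ be the number of unordered pairs of examples that share a bucket.
For $\phi\geq1$, we call a fixed or random input \emph{$\phi$-spread} if
\begin{equation}
\label{eq:spread}
\mathbb E\,C_t\leq\phi\, n^2\,2^{t-w}\qquad\text{for all }t.
\end{equation}
Two cases are worth noting.
\begin{itemize}
\item Let $v_i=\lfloor2^wU_i\rfloor$, where the $U_i\in[0,1)$ are pairwise independent with densities at most $\phi$.
Two examples share a bucket with probability at most $\phi2^{t-w}$, so the input is $\phi$-spread for any labels.
This includes adversarial scores perturbed by independent uniform noise of width $1/\phi$.
\item If no value occurs more than twice, then $C_t\leq n2^t$.
Every such input is $(2^w/n)$-spread.
\end{itemize}

\section{Algorithms}
\label{sec:algorithms}

We treat pairs in different buckets with the functional representation, and pairs in the same bucket by collision search.
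Finer buckets make the first part slower and the second part faster, and we balance the two at the end.
Throughout, $1\leq S\leq n$, and we may assume that $S$ is a power of two.
Statements about increments refer to $d=2$.

\subsection{Pairs in different buckets}

If two examples have different keys, then the keys decide whether the hinge is active.
For each key $\kappa$, define the polynomials
\begin{equation}
\label{eq:H}
H^+_\kappa(x)=\sum_{j\in\mathcal I^+:\,\kappa_j<\kappa}(x-v_j)^d,
\qquad
H^-_\kappa(x)=\sum_{k\in\mathcal I^-:\,\kappa_k>\kappa}(v_k-x)^d.
\end{equation}
These pairs contribute $\sum_{k\in\mathcal I^-}H^+_{\kappa_k}(v_k)$ to the loss.
They contribute $(H^+_{\kappa_k})'(v_k)$ to $g_k$, and $(H^-_{\kappa_j})'(v_j)$ to $g_j$.

\begin{lemma}
\label{lem:far}
The loss and increments of the pairs in different buckets can be computed deterministically in $\tO(n+nR_t/S)$ time with $O(S)$ words.
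\end{lemma}
\begin{proof}
First compute the power sums of each class.
Then process the non-empty buckets in increasing order, $S$ at a time, using three passes per batch.
The first pass finds the $S$ smallest unprocessed keys, using a search tree that discards its largest key when it overflows.
The second computes the power sums of each class in each of these buckets.
Together with the class totals and the totals of earlier batches, these give the polynomials~(\ref{eq:H}) for the batch.
The third pass evaluates the polynomials and their derivatives at the examples of the batch.
There are $\lceil R_t/S\rceil$ batches.
\end{proof}

\subsection{Pairs in the same bucket}

We rely on the following set intersection algorithm.

\begin{known}[\citealp{lyuzhu}]
Suppose that each of two read-only arrays holds $h$ distinct integers from a range of size $h^{O(1)}$, and let $1\leq S\leq h$.
There is a randomized algorithm, using no random oracle, that runs in $h^{3/2}S^{-1/2}\operatorname{polylog}h$ time and $S\operatorname{polylog}h$ space.
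With probability at least $2/3$ it prints exactly the integers common to both arrays, in arbitrary order and possibly with repetitions.
\end{known}

There are two obstacles to using this result.
Our arrays contain repeated keys, and there is too little memory to remember which pairs have already been counted.
The next lemma handles both when the repetitions are few.
Call a position of an array \emph{repeated} if its key also occurs at another position.

\begin{lemma}
\label{lem:repeats}
Consider a read-only array of $O(\log n)$-bit keys whose length $r\leq2n$ is a power of two.
In $\tO(r+r^{3/2}/\sqrt S)$ time and $\tO(S)$ space, one can list its repeated positions if there are at most $2S$ of them, and otherwise report overflow.
The error probability is at most $n^{-c}$, for any fixed $c$, and a report of overflow is never wrong.
\end{lemma}
\begin{proof}
We maintain a search tree $D$ of keys known to be repeated, and report overflow as soon as $|D|>S$.
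We process the dyadic intervals of positions in order of increasing length.
The invariant is that $D$ contains every key that occurs twice within a processed interval.

Consider an interval whose halves have length $h$.
When reading it, we replace each key in $D$ by a dummy value that is unique to its position.
By the invariant, each masked half has distinct entries.
Their common entries are exactly the keys that must be added to $D$.
It suffices to find all of these, or $S+1$ of them, and then to update $D$.
If $h\leq S$, we sort both halves in memory.
Otherwise we perform the following trial.
\begin{enumerate}
\item Draw a pairwise independent hash function with a range of size $32h^2$.
\item Run the set intersection algorithm on the hashed, masked halves, stopping it if it exceeds its time or space bound.
Store the first $S+1$ distinct values that it prints.
\item By one scan, find the first entry of each masked half that has each stored hash value.
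If the two entries exist and are equal, keep that key.
\end{enumerate}
Every key that is kept does occur in both halves.
The hash function is injective on the at most $2h$ distinct entries with probability at least $15/16$.
A trial therefore finds the required keys with probability at least $(15/16)(2/3)>1/2$.
We take the largest result of $O(\log n)$ independent trials, and a union bound over the fewer than $r$ intervals gives the error probability.

After the last interval, one scan lists the positions with keys in $D$, and reports overflow if there are more than $2S$.
For each $h$ there are $r/(2h)$ intervals, each costing $\tO(h+h^{3/2}/\sqrt S)$.
Summing over powers of two $h<r$ gives the time bound.
\end{proof}

We now divide the pairs into parts to which Lemma~\ref{lem:repeats} applies.
Let $N$ be the least power of two with $N\geq n$.
Add $N-n$ unlabeled dummy examples, each with its own key.
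Identify both positions and examples with the field of $N$ elements, which can be constructed in $\tO(n)$ time and polylogarithmic space.
Place example $\alpha z+\beta$ at position $z$, where $\alpha\neq0$ and $\beta$ are uniformly random.
This shuffle occupies $O(1)$ words, and any two distinct positions hold a uniformly random pair of distinct examples.

A \emph{block} of size $s$ is an ordered pair $(A,B)$ of dyadic intervals of positions, both of length $s$ and possibly equal.
It \emph{owns} the pairs $(j,k)$ with $\kappa_j=\kappa_k$ in which the positive $j$ lies in $A$ and the negative $k$ lies in $B$.
Starting with the single block of size $N$, we visit a block by applying Lemma~\ref{lem:repeats} to $A\cup B$.
\begin{itemize}
\item If there is no overflow, we load the examples at the repeated positions.
For each key, we run the sorted scan on the positives from $A$ and the negatives from $B$ with that key.
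\item If there is overflow, we halve $A$ and $B$ and visit the four resulting blocks in turn.
\end{itemize}
A block of size $S$ cannot overflow, so the recursion stops there at the latest.

\begin{lemma}
\label{lem:near}
This procedure computes the loss and increments of the pairs in the same bucket, with error probability at most $n^{-c}$ for any fixed $c$.
It uses $\tO(S)$ space.
Its time is always $\tO(n^2/S)$, and its expected time is
\[
\tO\!\left(n^{3/2}(C_t+S)^{1/4}S^{-3/4}\right).
\]
\end{lemma}
\begin{proof}
We check correctness first, and then count the visited blocks.

\paragraph{Correctness and space.}
The pairs owned by a block are partitioned among its four children.
So each positive--negative pair in a common bucket is owned by exactly one leaf of the recursion.
Both of its examples are at repeated positions of that leaf, and the pair is counted there once.
There are $O(N^2)$ calls to Lemma~\ref{lem:repeats}, so a union bound gives the error probability.
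Besides the workspace of the current block, we store only the running loss, the shuffle, and a stack of $O(\log n)$ words.

\paragraph{Time.}
Let $X_s$ be the number of visited blocks of size $s$, where $S\leq s\leq N$.
Each costs $\tO(s^{3/2}/\sqrt S)$, including its sorted scans.
The trivial bound $X_s\leq(N/s)^2$ gives the worst case time.

For $s<N$, the number $X_s$ is four times the number of visited blocks of size $2s$ that overflow.
Such a block has more than $2S$ repeated positions, and hence more than $S$ pairs of positions with equal keys.
A fixed block of size $2s$ covers $r\leq\min\{4s,N\}$ positions, so its expected number of such pairs is
\[
C_t\binom r2\Big/\binom N2\leq\frac{16s^2C_t}{N^2}.
\]
By Markov's inequality,
\[
\mathbb E X_s\leq4\left(\frac N{2s}\right)^2\frac{16s^2C_t}{N^2S}=\frac{16C_t}{S}.
\]
Since $\min\{a,b\}\leq a^{3/4}b^{1/4}$, the two bounds on $\mathbb EX_s$ give
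\begin{equation}
\frac{s^{3/2}}{\sqrt S}\,\mathbb EX_s
\leq\frac{s^{3/2}}{\sqrt S}\left(\frac Ns\right)^{3/2}\left(\frac{16C_t}S\right)^{1/4}
=\frac{2N^{3/2}C_t^{1/4}}{S^{3/4}}.
\end{equation}
Summing over the $O(\log n)$ sizes, and adding $\tO(N^{3/2}/\sqrt S)$ for the first block, completes the proof.
\end{proof}

\subsection{Total loss}

The following theorem states that the two parts can be combined without knowing the best resolution.

\begin{theorem}
\label{thm:main}
For every fixed $d$ and every $1\leq S\leq n$, there is a randomized algorithm that uses $\tO(S)$ space and, on every input, computes $\mathcal L_d$ exactly with probability at least $1-1/n$.
For $d=2$ it also writes an exact stream of increments.
Its time is always $\tO(n^2/S)$, and its expected time is
\begin{equation}
\label{eq:time}
\tO\!\left(\min_{0\leq t\leq w}\left\{\frac{nR_t}{S}+\frac{n^{3/2}(C_t+S)^{1/4}}{S^{3/4}}\right\}\right).
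\end{equation}
\end{theorem}
\begin{proof}
For a given $t$, add the results of Lemmas~\ref{lem:far} and~\ref{lem:near}.
The additive $n$ in Lemma~\ref{lem:far} is at most the second term of~(\ref{eq:time}).

To choose $t$, run one copy for each of the $w+1=O(\log n)$ resolutions, in lockstep and with output suppressed.
When the first copy finishes, run it again with the same shuffle and with output enabled.
We pad each visit to a block to a fixed duration that depends only on its size.
Unless a call to Lemma~\ref{lem:repeats} fails, the second run visits the same blocks, and so takes the same time up to a constant factor.
We choose the constant in that lemma so that the total failure probability is at most $1/n$.
Failures then add only $\tO(n)$ to the expected time.
Finally, the expected minimum of the running times is at most the minimum of their expectations.
\end{proof}

\begin{corollary}
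\label{cor:spread}
On $\phi$-spread inputs, the expected time is $\tO(\phi^{1/5}n^{9/5}/S^{4/5})$.
\end{corollary}
\begin{proof}
Let $R=\phi^{1/5}n^{4/5}S^{1/5}$, so that the claimed bound is $\tO(nR/S)$.
If $R>n$, the worst case bound suffices.
Otherwise choose $t$ with $R/2<2^{w-t}\leq R$.
Then $R_t\leq R$, and $\mathbb EC_t\leq2\phi n^2/R$ by~(\ref{eq:spread}).
Also $S\leq n\leq\phi n^2/R$.
By Jensen's inequality, the expectation of the second term of~(\ref{eq:time}) is at most
\[
n^{3/2}(3\phi n^2/R)^{1/4}S^{-3/4}=3^{1/4}\,nR/S.\qedhere
\]
\end{proof}

With $S=1$, the space is polylogarithmic, and the time is $n^{2-\Omega(1)}$ in each of the following cases, for fixed $\delta\in(0,1]$.
\begin{itemize}
\item Adversarial scores in the unit interval are perturbed by independent uniform noise of width $n^{-1+\delta}$.
\item The augmented predictions are arbitrary distinct integers of $(2-\delta)\log n$ bits.
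\item The augmented scores in the unit interval are independent, with uniformly $\delta$-H\"older distribution functions.
Then $\mathbb EC_t=O(n^22^{\delta(t-w)})$, and choosing $2^{w-t}\approx n^{4/(4+\delta)}$ in~(\ref{eq:time}) gives $\tO(n^{2-\delta/(4+\delta)})$.
\end{itemize}

\begin{algorithm}[t]
\caption{\label{alg:main}All pairs loss in $\tO(S)$ space}
\begin{algorithmic}[1]
\STATE Input: read access to $(y_i,v_i)$, memory parameter $S$, resolution $t$. Set $L\gets0$.
\FOR{each batch of $S$ consecutive non-empty buckets}\label{line:far}
\STATE Build the polynomials~(\ref{eq:H}), add the loss of the batch to $L$, and write its increments.
\ENDFOR
\STATE Draw the shuffle, and push the block of size $N$ onto a stack.
\WHILE{the stack is not empty}\label{line:near}
\STATE Pop $(A,B)$ and apply Lemma~\ref{lem:repeats} to $A\cup B$.
\IF{overflow is reported}
\STATE Push the four children of $(A,B)$.
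\ELSE
\STATE For each repeated key, run the sorted scan on the owned pairs, add to $L$, and write increments.
\ENDIF
\ENDWHILE
\STATE Output: $L$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} shows the computation at one resolution.
The first loop (line~\ref{line:far}) handles pairs in different buckets, and writes one increment per example.
The second loop (line~\ref{line:near}) handles the remaining pairs, and writes at most $2C_t$ non-zero increments.
A parameter gradient therefore needs at most $n+2C_t$ backward passes.
The increments of one example are produced at many different times, and the next section shows that this cannot be avoided.

\section{Lower Bounds}
\label{sec:lower}

In this section $d=2$ and $n$ is a power of two.
In the lower bounds, memory is measured in bits and denoted by $M\geq\log n$.

\subsection{Writing out every derivative is as hard as sorting}

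The following lower bound places no restriction on the computation that is done between reads.

\begin{theorem}
\label{thm:gradient}
Let $\varepsilon\geq0$ and $K=\min\{n,\varepsilon^{-1/2}\}$.
A randomized algorithm with $M$ bits of memory that writes an $\varepsilon$-gradient with probability at least $2/3$ needs, on some input, an expected number of reads and writes
\[
T=\Omega\!\left(n+\frac{nK}{M\log n}\right).
\]
For $\varepsilon=0$ and $2^w=n$, this holds even if the input is promised to be $1$-spread.
Conversely, an $\varepsilon$-gradient of any input can be written deterministically in $\tO(n+nK/S)$ time and $\tO(S)$ space.
\end{theorem}
\begin{proof}
We rescale the $v_i$ to $[0,1)$, so that the permitted error is $\varepsilon n$.

\paragraph{Hard inputs.}
Let $R$ be the largest power of two that is at most $\min\{n/4,\varepsilon^{-1/2}/3\}$, and put
\[
q=R/32,\qquad b=M+\log n+3,\qquad\rho=3b\log R.
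\]
Writing the output already takes $\Omega(n)$ steps.
This proves the bound if $R<32$ or $\rho>q$, so assume otherwise.

The labels are fixed, with $n/2$ examples in each class.
Independently for each class, assign the examples uniformly at random to \emph{cells} $0,\dots,R-1$, with exactly $n/(2R)$ per cell.
Draw independent fair bits $\xi_0,\dots,\xi_{R-1}$.
In cell $r$, give each positive the value $4r/(4R)$ and each negative the value $(4r+1+\xi_r)/(4R)$.
For $\varepsilon=0$ we have $R=n/4$, so no value occurs more than twice, and the input is $1$-spread when $2^w=n$.

For a positive $j$ in cell $r$,
\begin{equation}
g_j=-2\sum_{k\in\mathcal I^-}(v_k-v_j)_+=\gamma_r-\frac{n}{4R^2}Z_r,
\qquad Z_r=\sum_{r'\geq r}\xi_{r'},
\end{equation}
where $\gamma_r$ depends only on $r$, $n$ and $R$.
Since $\varepsilon n<n/(8R^2)$, the cell $r$ and a correct record for $j$ determine the integer $Z_r$.

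\paragraph{Few reads give few correct records.}
Consider a decision tree that makes at most $q$ reads and then writes records for $\rho$ distinct positives.
We claim that they are all correct with probability at most $2^{1-b}$.
We let the tree also read these $\rho$ examples, so that it reads at most $2q$ distinct examples.
Call a cell \emph{touched} if it contains an example that was read.
A \emph{run} is a maximal interval of touched cells.

Let $E$ be the event that some collection of at most $b$ runs contains at least $\rho$ of the examples read.
Fix a set $J$ of $z$ cells, and let $\rho'=\max\{\rho,z\}$.
At least $n/4$ examples of each class remain unread at all times.
So, whatever the history, the next new example lies in $J$ with probability at most $2z/R$.
The probability that at least $\rho'$ of the examples read lie in $J$ is therefore at most
\[
\binom{2q}{\rho'}\left(\frac{2z}R\right)^{\rho'}
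\leq\left(\frac{4eq}{R}\right)^{\rho'}\leq2^{-\rho}.
\]
Every cell of a run contains an example that was read.
Thus, if $E$ occurs, the event just bounded occurs for some union $J$ of at most $b$ intervals.
There are at most $R^{2b}$ such unions, so $\Pr(E)\leq R^{2b}2^{-\rho}\leq2^{-b}$.

Now condition on a history of reads for which $E$ fails.
The $\rho$ positives lie in at least $b+1$ runs, so we can choose cells $r_0<\dots<r_b$ of these positives from distinct runs.
Correct records determine the $b$ differences $Z_{r_{a-1}}-Z_{r_a}$.
These are sums of disjoint sets of bits, and each contains the bit of an untouched cell.
Such bits are still independent and fair.
All the differences are therefore right with probability at most $2^{-b}$, which proves the claim.

\paragraph{Dividing time into stages.}
Stop the algorithm after $3T$ reads.
It still succeeds with probability at least $1/3$.
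By averaging, fix the coin tosses used before the first read and after each read so that this remains true on the hard distribution.
Divide the computation into $P=\lceil3T/q\rceil$ stages of at most $q$ reads.
A stage number and the memory contents at its start determine a decision tree.

Suppose that $P\leq n/(2\rho)$.
In a successful computation, some stage writes records for at least $\rho$ positives, and the first $\rho$ of them are correct.
By the claim and a union bound over the trees, this has probability at most $P\,2^M2^{1-b}\leq1/4$, a contradiction.
Hence $P>n/(2\rho)\geq2$, and
\[
T>\frac{q(P-1)}3>\frac{qn}{12\rho}=\Omega\!\left(\frac{nK}{M\log n}\right).
\]

\paragraph{Matching algorithm.}
Starting from $[0,1)$, halve a dyadic interval of length $\lambda>2^{-w}$ whenever it contains $c\geq2$ examples with $2c\lambda>\varepsilon n$.
Ignoring the pairs inside a final interval changes each derivative by at most $\varepsilon n$.
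At most $\min\{n,1/\lambda,2\lambda/\varepsilon\}=O(K)$ intervals of each length are halved, so $O(1+Kw)$ intervals arise.

Keep one buffer of pending intervals for each length.
Repeatedly take $S$ intervals from the buffer of smallest length that holds at least $S$.
If there is none, take the whole non-empty buffer of greatest length, which is never refilled.
Each buffer holds fewer than $3S$ intervals, and at most $w+1$ batches are incomplete.
For each batch, one pass computes the power sums of each class in its intervals and in the gaps around them.
This decides which intervals are halved, and gives the analogues of~(\ref{eq:H}) for the final ones.
A second pass writes the records of the examples in the final intervals.
There are $O(w+Kw/S)$ passes in total.
\end{proof}

Corollary~\ref{cor:spread} and Theorem~\ref{thm:gradient} separate the two kinds of output.
On $1$-spread inputs with polylogarithmic memory, an exact parameter gradient takes $\tO(n^{9/5})$ reads, whereas writing out $g_1,\dots,g_n$ takes $n^2/\operatorname{polylog}n$.

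\subsection{Passes and comparisons cannot compute the loss faster}

Algorithm~\ref{alg:main} hashes the predictions, and reads the examples in an order that depends on their values.
The next theorem considers algorithms that lack one of these features.
A \emph{multi-pass algorithm} reads the examples repeatedly in their given order.
A \emph{comparison program} is a deterministic branching program with $2^M$ states, whose only tests compare two augmented predictions.
Each state may also perform fixed arithmetic on real registers, which are never tested, and the program must return the loss for all real inputs.
Its time depends only on the order of the input, so spread inputs are no easier for it.

\begin{theorem}
\label{thm:restricted}
Let $T$ be the time used to compute $\mathcal L_2$ exactly with $M$ bits of memory.
\begin{enumerate}
\item[(a)] A randomized multi-pass algorithm with success probability $2/3$ has $TM=\Omega(n^2)$, even on $1$-spread inputs with $2^w=n$.
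\item[(b)] A comparison program has $TM\geq n^{2-o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Two players hold bits $a_r$ and $b_r$ respectively, for $0\leq r<n/2$.
The first supplies positives with values $2r+1-a_r$, and the second supplies negatives with values $2r+b_r$.
No value occurs more than twice, and
\[
\mathcal L_2=\sum_ra_rb_r+\sum_{r<r'}\bigl(2(r'-r)+a_r+b_{r'}-1\bigr)^2
\equiv\sum_ra_rb_r+\sum_{r<r'}(a_r+b_{r'}+1)\pmod2.
\]
Simulating the passes therefore gives the inner product modulo two, using $O(TM/n)$ bits of communication.
That function has randomized communication complexity $\Omega(n)$ \citep{chor}.

(b) On the inputs with a given strict order, the program follows one path and computes one rational function.
It must compare every positive $j$ and negative $k$ that are adjacent in this order.
Otherwise it would follow the same path when they are exchanged, although the two loss polynomials differ by $(v_k-v_j)^2$.

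Given numbers $z_1,\dots,z_{n/2}$, simulate the program on positives $z_r+2r\eta$ and negatives $z_r+(2r+1)\eta$, with $\eta>0$ infinitesimal.
Each test needs at most one three-way comparison of the $z_r$.
The classes alternate in sorted order, so the simulation compares all neighboring $z_r$, with ties ordered by index.
It therefore decides whether they are distinct.
Deterministic comparison branching programs for this problem satisfy $TM\geq n^{2-O(1/\sqrt{\log n})}$ \citep{yao}.
\end{proof}

\section{Discussion and conclusions}
\label{sec:discussion}

We have studied how far the linear memory of the log-linear squared hinge algorithm can be reduced.
If every derivative with respect to a prediction must be written out, then its time--space product is already optimal up to logarithmic factors.
If only the loss, the AUC or the parameter gradient is needed, then on $O(1)$-spread inputs the product falls from about $n^2$ to $\tO(n^{9/5})$.
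These results are asymptotic.
The logarithmic factors in the collision search are substantial, and we make no claim about practical speed.

Two questions remain open.
The first is whether the condition on the predictions can be removed.
Theorem~\ref{thm:main} is correct on all inputs, but in the worst case we prove no speedup over sorting.
For even integers $z$, the quantity $(z+2)_+^2-3(z+1)_+^2+3(z)_+^2-(z-1)_+^2$ equals $I[z=0]$.
Four evaluations of the loss therefore decide whether two arbitrary lists intersect.
The sub-quadratic small-space algorithm known to us for that problem also needs a bound on the number of equal pairs \citep{bgnv}.

The second question is the best exponent for spread inputs.
We have not shown that $9/5$ is optimal.
Our blocks are kept small so that their collisions fit in memory and can be counted once, and a cheaper way to prevent double counting would lower the exponent.

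\end{document}
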